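# Quantized Aggregation in Coded Distributed Computing and Quantum Perfect Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed coded distributed computing is motivated by sums of real gradients but analyzed for sums in a finite field. We ask how far its single-job combining scheme can be improved when the values must be quantized. In our model the shuffle has one round, the values are independent Gaussian vectors, each node knows the variances of its own values only, and the sum is required to a given relative error. If every node stores a fraction $\mu$ of the files, serving a reducer that stores nothing costs at least $1/\mu$ quantized values. For regular placements in which two nodes share at most one batch of files, we prove that this bound is attained if and only if the placement has an approximable quantum perfect matching. Otherwise the excess rate stays between two positive constants as the precision grows. The converse covers all encoders and decoders. When every node is a reducer, Kochen–Specker sets lower the single-job load from $\lceil 1/\mu\rceil-1$ to the optimal $1/\mu-1$ for every half-integer $1/\mu\ge 11/2$, with suitable numbers of nodes and files. In both settings the optimal load of a given placement is uncomputable, even when every file is stored on three nodes.

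## I. Introduction

Distributed training spends much of its time moving partial gradients to the nodes that add them up. The usual remedy is the combiner of MapReduce [2], with which a node adds its values before sending them. Li, Maddah-Ali and Avestimehr [1] showed that if each node stores a fraction $\mu$ of the files of a job, combining achieves the load
$$L_{\rm compression}=\lceil 1/\mu\rceil-1 .$$
Their compressed CDC scheme then joins combining with the coded multicasts of [3] across many jobs. They left lower bounds open.

Over a large finite field, the rounding in this formula is easy to avoid. The gradient codes of Ye and Abbe [4] let the nodes holding a file share the work of sending it, so a reducer that stores nothing is served at load $1/\mu$ rather than $\lceil1/\mu\rceil$. Gradients, however, are real, and are sent with few bits per coordinate [5], [6]. Combining works with any quantizer. Gradient codes expand the values in oblique bases, which amplifies the quantization error.

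In this paper we determine when this loss is unavoidable. We first give a scheme that has no loss. It assigns an orthogonal projector to each node so that the projectors of the nodes holding any one file add up to the identity. Commuting projectors amount to ordinary combining. Non-commuting ones do strictly more, by the Kochen–Specker theorem.

Our main result is a converse. Consider one job with Gaussian values of locally known variances, and a regular placement in which two nodes share at most one batch. From any one-round scheme whose load is close to $1/\mu$, linear or not, we extract such projectors up to a small error. The error does not depend on the block length and is uniform at high precision. It follows that the three-node placement of [1] carries a penalty, and that no algorithm computes the optimal load of a given placement.

### Other Related Work

The number of jobs required by compressed CDC was reduced in [7]. Gradient codes with compressed messages are studied in [8], [9], and [9] points out that large decoding coefficients amplify compression errors. These works analyze particular codes. Rate-distortion limits for adding Gaussian sources appear in [10], [11], in models without a replicated file placement.

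The projector systems we use are essentially the quantum perfect matchings of hypergraphs of Cui, Mančinska, Nezhadi and Roberson [12], who proved that their existence is undecidable. We need a gapped statement and take it from Harris [13] (see also [14]). It rests on $\mathrm{MIP}^*=\mathrm{RE}$ [15]. Tests on quantum measurements are also used in [16] to show that Gaussian network capacity is uncomputable. Our system is noiseless, has one hop, and only computes sums.

Our converse needs a stability property of the entropy power inequality. Estimates such as those of [17] assume log-concavity, which the cells of a general code lack. We prove the form we need in the appendix, using the score-projection and Hermite method of Brown [18] and Johnson and Barron [19]. We also use Ozarow's idea of testing descriptions against a noisy copy of the source [20].

## II. Motivating Example

In both examples, a reducer that stores nothing wants the sum of one real vector per file.

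*1) Three nodes.* In the examples of [1], three nodes store the files $\{1,2,3,4\}$, $\{3,4,5,6\}$ and $\{5,6,1,2\}$, so $\mu=2/3$. Combining costs two values.

A gradient code instead gives the nodes three directions in the plane. Each pair of coordinates of a file's value is expanded in the two directions of the nodes holding it, and each node sends the sum of its coefficients. This costs $3/2$ values. But three directions in the plane cannot be pairwise orthogonal, so the coefficients are inflated and need finer quantization. We will show that no scheme reaches $3/2$ without losing precision.

*2) Eighteen nodes.* Take nine files and the following vectors of Cabello, Estebaranz and García-Alcaine [21], where $\bar1=-1$.

| File | Nodes storing it |
|---|---|
| 1 | $0001,\ 0010,\ 1100,\ 1\bar100$ |
| 2 | $0001,\ 0100,\ 1010,\ 10\bar10$ |
| 3 | $1\bar11\bar1,\ 1\bar1\bar11,\ 1100,\ 0011$ |
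| 4 | $1\bar11\bar1,\ 1111,\ 10\bar10,\ 010\bar1$ |
| 5 | $0010,\ 0100,\ 1001,\ 100\bar1$ |
| 6 | $1\bar1\bar11,\ 1111,\ 100\bar1,\ 01\bar10$ |
| 7 | $11\bar11,\ 111\bar1,\ 1\bar100,\ 0011$ |
| 8 | $11\bar11,\ \bar1111,\ 1010,\ 010\bar1$ |
| 9 | $111\bar1,\ \bar1111,\ 1001,\ 01\bar10$ |

Each of the 18 vectors names a node and occurs twice, so $\mu=2/9$. Combining needs five nodes to cover nine files, which is 20 numbers per four coordinates.

Each row of the table is an orthogonal basis of $\mathbb R^4$. Let every node add its two values, project the sum on its own direction, and quantize the result. The projections add up to the desired sum. Two nodes that share a file make errors in orthogonal directions, and two nodes that do not make independent errors. So the reducer gets the precision of the quantizer from 18 numbers, a load of $9/2$.

## III. Problem Formulation and Main Results

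Logarithms are natural. For a $d\times d$ matrix we write $\tau(A)=\operatorname{tr}(A)/d$, $\|A\|_2=\tau(A^{\mathsf T}A)^{1/2}$ and $A+s=A+sI$. The positive part of a symmetric matrix is $A_+$. Projectors are orthogonal.

### A. Network model

One job with $N$ files runs on $K$ nodes joined by an error-free broadcast link. Node $k$ stores the set of files $\mathcal M_k$, where $|\mathcal M_k|\le\mu N$. File $f$ is stored on the nonempty set of nodes $\mathcal S_f$. A *batch* is a maximal set of files with the same $\mathcal S_f$.

A placement is *regular* if every node stores exactly $\mu N$ files and every file is on exactly $r=\mu K$ nodes. It is *simple* if any two nodes share at most one batch. Both examples above are regular and simple.

We consider two settings. In the *outside* setting there is one function, reduced by an extra node that stores nothing. In the *symmetric* setting, which is that of [1], there are $K$ functions and each node reduces one.

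### B. Distributed computing model

Fix a relative error $D\in(0,1)$ and put $R=\frac12\ln(1/D)$.

**Map phase.** For each function, file $f$ yields a value $v_f\sim\mathcal N(0,\sigma_f^2I_n)$. All values are independent. The scales $\sigma_f\ge0$ are arbitrary and may differ between functions. The nodes in $\mathcal S_f$ learn $v_f$ and $\sigma_f$.

**Shuffle phase.** Node $k$ broadcasts a message from a fixed alphabet of size $e^{\ell_k}$. As in [1], the message is an arbitrary function of what the node learned in the Map phase.

**Reduce phase.** A reducer uses the messages and its own values. It is also told all scales for free, although our schemes need only one scale per quantized vector. For every choice of scales, its output must satisfy
$$\mathbb E\Big|\hat\phi-\sum_f v_f\Big|^2\le Dn\sum_f\sigma_f^2. \tag{1}$$

Quantizing a single value to this precision takes $nR$ nats. This is our unit of communication.

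**Definition 1 (Communication load).** With $Q$ functions, the load is $\sum_k\ell_k/(QnR)$. For a given placement, $L_{\rm out}$ and $L_{\rm sym}$ denote its infimum over all $n$ and all schemes in the two settings.

**Definition 2 (Defect).** The defect of a placement is
$$\gamma=\inf\ \max_f\Big\|\sum_{k\in\mathcal S_f}P_k-I\Big\|_2 ,$$
where the infimum is over all dimensions $d$ and all real $d\times d$ projectors $P_1,\dots,P_K$. Projectors for which every such sum equals $I$ form a *quantum perfect matching*. If $\gamma=0$, we say that the placement has an *approximable* one.

### C. Main Results

**Theorem 1.** *Consider a regular placement and $0<D\le D_0<1$.*

*(a) We have $\frac1\mu\le L_{\rm out}\le\frac1\mu+\frac BR$, where $B$ depends only on the placement.*

*(b) If $\gamma=0$, then $L_{\rm out}=\frac1\mu$.*

*(c) If the placement is simple, then*
$$L_{\rm out}\ge\frac1\mu+\frac{c\,\gamma^6}{\mu NR},$$
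*where $c>0$ depends only on $r$ and $D_0$.*

Thus for a regular simple placement, the excess rate $R(L_{\rm out}-1/\mu)$ per coordinate is either zero for every $D$, or lies between two positive constants for all $D\le D_0$. We have not optimized $c$.

**Remark 1.** Every regular placement with $r=2$ is simple, and its batches are the edges of a graph on the nodes. If the graph is bipartite, taking $P_k=I$ on one side and $0$ on the other gives $\gamma=0$. On an odd cycle of length $m$, the alternating sum of the matrices $P_k+P_l-I$ over the edges equals $2P-I$ for a projector $P$. This has norm 1, so $\gamma\ge1/m$. Hence $L_{\rm out}=1/\mu$ exactly when the graph is bipartite. In particular, $L_{\rm out}>3/2$ in the three-node example. $\square$

**Remark 2.** In the four-node example of [1], each job has this three-node placement, and the fourth node is served at cost $3/2$ by coding across jobs. That scheme takes XORs of batch sums, which can be quantized first, so it loses no precision. Over a finite field the cost $3/2$ can also be reached by serving the fourth node alone. Over the reals, by Remark 1, it cannot. $\square$

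**Theorem 2.** *Every placement has $L_{\rm sym}\ge1/\mu-1$. Suppose that, for some $m\ge1$, the number $1/\mu-1$ is a multiple of $2^{-m}$ and is at least $\sum_{i=1}^m(9/2)^i$. Then some placement with $N=2^m/\mu$ files and $K=\binom N{2^m}$ nodes has $L_{\rm sym}=1/\mu-1$ for every $D$.*

**Remark 3.** The case $m=1$ covers all half-integers $1/\mu\ge11/2$. For example, 55 nodes storing two of 11 files achieve $9/2$, while $L_{\rm compression}=5$. For general $\mu$, take the largest admissible $m$ and round $1/\mu$ up to a multiple of $2^{-m}$. Since $\ln2/\ln4.5>0.46$, the best single-job load over all $K$, $N$ and placements is $1/\mu-1+O(\mu^{0.46})$ as $\mu\to0$, uniformly in $D$. $\square$

**Theorem 3.** *Fix $D$. For regular simple placements with $r=3$, it is undecidable whether $L_{\rm out}=1/\mu$. Moreover, no algorithm takes such a placement and a rational $\eta>0$ and returns $L_{\rm out}$ to within $\eta$. The same holds for $L_{\rm sym}$.*

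## IV. Description of the Projected Combining Scheme

### A. File placement

For Theorem 2, let $t=2^m$ and give one node to each $t$-subset of the files. We show that the $N-t$ files missing at any node have a quantum perfect matching made of other nodes.

For $1\le i\le m$, take the $i$-fold product of the eighteen-node example and replace each file by $2^{m-i}$ copies. A node is an $i$-tuple of the original nodes. It stores the product of their file sets, and its projector is the tensor product of their rank-one projectors. This is a quantum perfect matching of $9^i2^{m-i}$ files by nodes that store $t$ files each.

The number $9^i2^{m-i}$ is an odd multiple of $2^{m-i}$, so the subset sums of these $m$ numbers cover all residues modulo $t$. By hypothesis, $N-t$ is at least their total. The missing files therefore split into some of these product blocks and some blocks of exactly $t$ files. Each block of the second kind goes to one node with projector $I$. Tensoring with identities gives a common dimension.

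### B. Coded computing

Suppose that $N'$ files are placed on nodes that store $t$ of them each, with defect zero. We show that their sum can be delivered at load $N'/t$. This proves achievability in Theorem 1(b). It also proves achievability in Theorem 2: each reducer is served separately with $N'=N-t$, and adds its own values exactly.

Fix $D'<D$ and $\eta\in(0,1]$. Choose projectors for which every $\Sigma_f=\sum_{k\in\mathcal S_f}P_k$ satisfies $\|\Sigma_f-I\|_2\le\eta$. Tensor them with a large identity matrix and let $n$ be the resulting dimension. If two distinct nodes $k,l$ share a file $f$, then
$$\tau(P_kP_l)\le\tau(\Sigma_f^2-\Sigma_f)\le2\eta. \tag{2}$$

Node $k$ computes $y_k=P_k\sum_{f\in\mathcal M_k}v_f$. This vector is Gaussian with covariance $s_k^2P_k$, where $s_k^2=\sum_{f\in\mathcal M_k}\sigma_f^2$. The node quantizes $y_k/s_k$ in the range of $P_k$, using a Gaussian rate-distortion code with distortion $D'$ and rate at most $\frac12\ln(1/D')+\eta$. The reducer reconstructs the conditional means $\hat y_k$ and outputs their sum.

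The errors $e_k=y_k-\hat y_k$ have mean zero and covariance at most $s_k^2P_k$. The total error is $\sum_ke_k+\sum_f(I-\Sigma_f)v_f$. We have
$$\sum_k\mathbb E|e_k|^2\le D'\sum_f\sigma_f^2\operatorname{tr}\Sigma_f\le D'(1+\eta)\,n\sum_f\sigma_f^2 .$$
If $k$ and $l$ share no file, then $e_k$ and $e_l$ are independent. Otherwise, Cauchy–Schwarz and (2) give
$$|\mathbb E\langle e_k,e_l\rangle|=|\mathbb E\langle e_k,P_ke_l\rangle|\le s_ks_l\,n\sqrt{2\eta}.$$
The term $\sum_f(I-\Sigma_f)v_f$ has mean square at most $\eta^2n\sum_f\sigma_f^2$. So (1) holds when $\eta$ is small enough.

The total quantized dimension is $\sum_k\operatorname{tr}P_k=\frac1t\sum_f\operatorname{tr}\Sigma_f\le(1+\eta)nN'/t$. Letting $\eta\to0$ and then $D'\to D$ gives the load $N'/t$.

### C. Placements with positive defect

The upper bound in Theorem 1(a) is a gradient code in the style of [4]. Put $u_k=(1,k,\dots,k^{r-1})$. For each file, the vectors $u_k$ with $k\in\mathcal S_f$ form a basis of $\mathbb R^r$. Expand every block of $r$ coordinates of $v_f$ in this basis.

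Node $k$ adds its coefficients over its files and quantizes the resulting $n/r$ numbers with relative error $D'$. The reducer multiplies them by $u_k$ and sums over $k$. By Cauchy–Schwarz, the relative error of the output is at most $\kappa D'$, where $\kappa\ge1$ depends only on the placement. Taking $D'=D/\kappa$ gives the load $\frac1\mu\big(1+\frac{\ln\kappa}{2R}\big)$.

## V. Converse

### A. Cut-set bounds

For a set of files $\mathcal B$, let *test $\mathcal B$* be the choice of scales $\sigma_f=1$ on $\mathcal B$ and $\sigma_f=0$ elsewhere. In test $\{f\}$, only the messages of $\mathcal S_f$ are nonconstant. The Gaussian rate-distortion bound gives
$$\sum_{k\in\mathcal S_f}\ell_k\ge nR. \tag{3}$$
Summing over $f$ gives $L_{\rm out}\ge1/\mu$.

In the symmetric setting, apply the test to the functions of the nodes outside $\mathcal S_f$, and set all other scales to zero. The right side of (3) becomes $(K-|\mathcal S_f|)nR$. Summing over $f$ gives $L_{\rm sym}\ge1/\mu-1$.

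It remains to prove Theorem 1(c).

### B. From messages to matrices

Let $V\sim\mathcal N(0,I_n)$, and let $M$ be a finite-valued variable jointly distributed with $V$. Let $\Lambda\preceq I$ be the error covariance of $\mathbb E[V|M]$. For $s>0$ put $U_s=V+Z_s$, with independent noise $Z_s\sim\mathcal N(0,sI)$. Define the conditional score, its covariance, and an effective covariance by
$$\psi_s=-\tfrac1s\mathbb E[Z_s\mid U_s,M],\qquad F_s=\mathbb E\,\psi_s\psi_s^{\mathsf T},\qquad C_s=F_s^{-1}-s .$$

The error covariance of $\mathbb E[V|U_s,M]$ is $sI-s^2F_s$. Hence refining $M$ can only increase $F_s$. Comparison with the linear estimator gives $(\Lambda+s)^{-1}\preceq F_s\preceq I/s$. It follows that
$$0\preceq C_s\preceq I,\qquad sI-s^2F_s=sC_s(C_s+s)^{-1}\preceq C_s. \tag{4}$$
Integrating de Bruijn's identity gives
$$\frac2nI(V;M)=\int_0^\infty\Big(\tau(F_s)-\frac1{1+s}\Big)ds. \tag{5}$$

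The following lemma is proved in the appendix.

**Lemma 1.** *The matrix $C_s$ is nondecreasing in $s$. Let $V,V'$ be independent standard Gaussian vectors, and let $M,M'$ be finite-valued functions of $V,V'$ respectively. Suppose that*
$$\tfrac12I(V;M)+\tfrac12I(V';M')-I\Big(\tfrac{V+V'}{\sqrt2};M,M'\Big)\le n\varepsilon .$$
*Then there is a function $q\ge0$ with $\int_0^\infty q\le4\varepsilon$ such that, for all $s>0$,*
$$\tau\big((C_s+2s)^{-1}-(C_{2s}+2s)^{-1}\big)\le6q(s), \tag{6}$$
$$s\|F_s-F'_s\|_2^2\le2q(s). \tag{7}$$
*The bound (6) also holds for $C'_s$.*

We repeatedly use Weyl's monotonicity theorem: if $A\preceq A'$, then each ordered eigenvalue of $A$ is at most the corresponding one of $A'$.

### C. Proof of Theorem 1(c)

Take a scheme with rates $R_k=\ell_k/n$, and write $\sum_kR_k=R/\mu+\Delta$. We must show that $\mu N\Delta\ge c\gamma^6$. Since $\gamma\le1$, it suffices to prove that
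$$\gamma^2=O(\varepsilon^{1/3})\quad\text{whenever}\quad\mu N\Delta<\varepsilon\le1 .$$
Implied constants depend only on $r$ and $D_0$.

The slacks in (3), divided by $n$, are nonnegative and add up to $\mu N\Delta$. Hence
$$R\le\sum_{k\in\mathcal S_f}R_k\le R+\varepsilon\quad\text{for all }f. \tag{8}$$

If some node stores only one batch, then by regularity every node holding that batch stores nothing else. Give one of these nodes the projector $I$, give the others $0$, and remove them and the batch. We may thus assume that every node stores at least two batches.

Let $M^f$ be the messages of $\mathcal S_f$ in test $\{f\}$. Let $M^{f,k}$ be the same messages with that of node $k\in\mathcal S_f$ omitted. By (1) and (8),
$$n(R-R_k)\le I(v_f;M^{f,k})\le n(R-R_k+\varepsilon). \tag{9}$$
Define
$$y(x)=\min\Big\{1,\frac{1-x}{1-D}\Big\},\qquad Y_{f,k}=y(C_1),$$
where $C_s$ belongs to the pair $(v_f,M^{f,k})$. We will show that the matrices $I-Y_{f,k}$ nearly form a quantum perfect matching.

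**Step 1: $Y_{f,k}$ hardly depends on $f$.** Let $f$ and $g$ lie in different batches of node $k$. The placement is simple, so $\mathcal S_f\cap\mathcal S_g=\{k\}$. In test $\{f,g\}$, every node other than $k$ therefore sees what it would see in a one-file test. The nonconstant messages are $M^{f,k}$, $M^{g,k}$ and the message of node $k$. By (1),
$$I\big((v_f+v_g)/\sqrt2;\,M^{f,k},M^{g,k}\big)\ge n(R-R_k).$$
Together with (9), this shows that Lemma 1 applies to $M^{f,k}$ and $M^{g,k}$.

Comparing eigenvalues in (6) gives $\tau(C_{2s}-C_s)\le6(1+2s)^2q(s)$. Fix $S\ge1$. Start from $s\in[\frac12,1]$, double until $S$ is reached, and average over the starting point with density $1/(s\ln2)$. By monotonicity,
$$\tau(C_S-C_1)\le\frac6{\ln2}\int_{1/2}^S\frac{(1+2u)^2}{u}\,q(u)\,du=O(S\varepsilon). \tag{10}$$

Now choose $s\in[1,2]$ with $q(s)\le4\varepsilon$. We have $C_s-C'_s=F_s^{-1}(F'_s-F_s)F_s'^{-1}$, and both inverses have operator norm at most 3. So (7) gives $\|C_s-C_s'\|_2^2=O(\varepsilon)$. Also $\|C_s-C_1\|_2^2\le\tau(C_2-C_1)=O(\varepsilon)$, and likewise for $C'$.

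A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in $\|\cdot\|_2$. Therefore
$$\|Y_{f,k}-Y_{g,k}\|_2^2=O(\varepsilon). \tag{11}$$
Passing through a second batch extends (11) to all $f,g\in\mathcal M_k$.

**Step 2: no direction is described much more finely than $D$.** From now on fix $f$ and put $V=v_f$. Let $\Lambda$ and $\bar F_s$ belong to the full message $M^f$. By (1), Jensen's inequality, the Gaussian entropy bound and (8),
$$\tau(\Lambda)\le D,\qquad R\le-\tfrac12\tau(\ln\Lambda)\le\tfrac1nI(V;M^f)\le R+\varepsilon. \tag{12}$$

Write the eigenvalues of $\Lambda$ as $De^{-a_j}$. By (12), the nonnegative numbers $e^{-a_j}-1+a_j$ have mean at most $2\varepsilon$. For $a\ge0$ we have $e^{-a}-1+a\ge\frac13\min\{a,a^2\}$. Hence the mean of $(a_j)_+$ is $O(\sqrt\varepsilon)$. In particular,
$$\tau\big((D-\Lambda)_+\big)=O(\sqrt\varepsilon). \tag{13}$$

Let $F_s$ belong to $M^{f,k}$. Since $F_s\preceq\bar F_s$ and $(\Lambda+s)^{-1}\preceq\bar F_s$,
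$$\tau\Big(\big(F_s-\tfrac1{D+s}\big)_+\Big)\le\tau\big(\bar F_s-(\Lambda+s)^{-1}\big)+\tau\Big(\big((\Lambda+s)^{-1}-\tfrac1{D+s}\big)_+\Big).$$
By (5) and (12), the first term on the right integrates to at most $2\varepsilon$. The second integrates to the mean of $(a_j)_+$. Thus
$$\int_0^\infty\tau\Big(\big(F_s-\tfrac1{D+s}\big)_+\Big)ds=O(\sqrt\varepsilon). \tag{14}$$

**Step 3: a lower bound on the trace of $Y=Y_{f,k}$.** For $x\in[0,1]$ put
$$w(s)=\frac1{D+s}-\frac1{1+s}=\frac{1-D}{(D+s)(1+s)},\qquad\nu_s(x)=\min\Big\{1,\frac{(1-x)(D+s)}{(1-D)(x+s)}\Big\}.$$
Then $\int_0^\infty w=2R$ and $\int_0^1w=\ln\frac{1+D}{2D}\ge R$. The function $\nu_s(x)$ is nonincreasing in $x$ and nondecreasing in $s$, with limit $y(x)$. Direct calculation gives
$$\frac1{x+s}-\frac1{1+s}=w(s)\nu_s(x)+\Big(\frac1{x+s}-\frac1{D+s}\Big)_+,\qquad\nu_2\le y-\frac{1-D}3(y-y^2).$$

Let $p(s)=\tau(\nu_s(C_s))$. By (5), (9) and (14),
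$$2(R-R_k)\le\int_0^\infty w(s)p(s)\,ds+O(\sqrt\varepsilon). \tag{15}$$
For $s\ge1$ we have $p(s)\le\tau(Y)$. For $1\le s\le2$ we have $p(s)\le\tau(\nu_2(C_1))$. For every $s$, comparing eigenvalues in (6) gives
$$p(s)\le\tau(\nu_{2s}(C_s))\le p(2s)+6q(s)/w(2s).$$
For $s<1$, iterate this inequality until the argument enters $[1,2)$. Integration then gives
$$\int_0^1wp\le\tau(\nu_2(C_1))\int_0^1w+\int_0^1\frac{6q(u)}{w(2u)}\sum_{j\ge0}2^{-j}w(2^{-j}u)\,du .$$

Since $w$ decreases, the inner sum is at most $\frac2u\int_0^uw$. For $u\le1$ we also have
$$\frac1{w(2u)}\le\frac{3(D+2u)}{1-D},\qquad\int_0^uw\le\min\Big\{\frac{u(1-D)}D,\,2R\Big\}.$$
So the coefficient of $q(u)$ is at most $36(1-D+4R)/(1-D)=O(R)$, and the last integral is $O(R\varepsilon)$. Substituting in (15) and dividing by $2R$ yields
$$1-\frac{R_k}R\le\tau(Y)-\frac{1-D}6\,\tau(Y-Y^2)+O(\sqrt\varepsilon).$$

Put $\Gamma=\sum_{k\in\mathcal S_f}Y_{f,k}-(r-1)I$. Summing over $k$ and using (8), we obtain
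$$\frac{1-D}6\sum_{k\in\mathcal S_f}\tau\big(Y_{f,k}-Y_{f,k}^2\big)\le\tau(\Gamma)+O(\sqrt\varepsilon). \tag{16}$$

**Step 4: the positive part of $\Gamma$ is small.** Let $\Pi$ project onto the positive eigenspace of $\Gamma$. Put $b=\varepsilon^{1/3}$, $S=\varepsilon^{-2/3}$ and $W=\sqrt b\,\Pi V+Z$, with independent $Z\sim\mathcal N(0,I)$.

Han's inequality gives $\sum_kH(M^{f,k}|W)\ge(r-1)H(M^f|W)$. With (8), this implies
$$\sum_{k\in\mathcal S_f}I(W;M^{f,k})\le(r-1)\big[n(R+\varepsilon)-H(M^f|W)\big]. \tag{17}$$

Linear estimation of $V$ from $W$ and $\mathbb E[V|M^f]$ has error covariance $(\Lambda^{-1}+b\Pi)^{-1}$. Using the Gaussian entropy bound, (12), and $x-x^2/2\le\ln(1+x)\le x$, we get
$$\begin{aligned}H(M^f|W)&=h(V|W)-h(V|W,M^f)\\&\ge\tfrac12\ln\det(\Lambda^{-1}+b\Pi)-\tfrac12\ln\det(I+b\Pi)\\&\ge n\Big[R-\tfrac b2\,\tau\big(\Pi(I-\Lambda)\big)-\tfrac{b^2}4\Big].\end{aligned}$$

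Write $C^k_s$ for the matrix belonging to $M^{f,k}$. We have $I(W;U_S|M^{f,k})\le I(V;U_S)\le n/(2S)$. By (4),
$$\begin{aligned}I(W;M^{f,k})&\ge I(W;M^{f,k},U_S)-\tfrac n{2S}\\&\ge\tfrac12\ln\det(I+b\Pi)-\tfrac12\ln\det(I+b\Pi C^k_S\Pi)-\tfrac n{2S}\\&\ge n\Big[\tfrac b2\,\tau\big(\Pi(I-C^k_S)\big)-\tfrac{b^2}4-\tfrac1{2S}\Big].\end{aligned}$$

Substitute both bounds into (17) and divide by $nb/2$:
$$\tau\Big(\Pi\Big[\sum_k(I-C^k_S)-(r-1)(I-\Lambda)\Big]\Big)=O(\varepsilon^{1/3})\quad\text{as an upper bound}.$$
By (10) and (13), we may replace $C_S^k$ by $C_1^k$ and $\Lambda$ by $DI$ at a further cost of $O(\varepsilon^{1/3})$. Since $(1-D)Y_{f,k}\preceq I-C_1^k$, we conclude that
$$\tau(\Gamma_+)=\tau(\Pi\Gamma)=O(\varepsilon^{1/3}). \tag{18}$$

**Step 5: rounding.** The left side of (16) is nonnegative. So (16) and (18) give
$$\tau\big(Y_{f,k}-Y_{f,k}^2\big)=O(\varepsilon^{1/3}),\qquad\|\Gamma\|_2^2\le r\big(2\tau(\Gamma_+)-\tau(\Gamma)\big)=O(\varepsilon^{1/3}).$$

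For each node $k$, choose one $f\in\mathcal M_k$ and round the eigenvalues of $I-Y_{f,k}$ to $0$ or $1$. Call the resulting projector $P_k$. We have $\min\{x,1-x\}^2\le x-x^2$ on $[0,1]$. Together with (11), this gives $\|P_k-(I-Y_{g,k})\|_2^2=O(\varepsilon^{1/3})$ for every $g\in\mathcal M_k$.

Finally, $\sum_{k\in\mathcal S_f}(I-Y_{f,k})-I=-\Gamma$ for each file $f$. Hence $\gamma^2=O(\varepsilon^{1/3})$. $\blacksquare$

**Remark 4.** Exact zeros in the tests are not essential. Suppose that (1) is required only for scales in $\{\theta,1\}$. Draw the values of scale $\theta$ in advance, reveal them to everyone, and use them in place of zeros. On average over the draw, each test is passed with relative error at most $D(1+N\theta^2)$. Concatenating many draws gives a deterministic scheme that does almost as well, so the penalty persists for small $\theta$. The same concatenation handles shared randomness. What the proof does need is that a node does not know the scales of files it does not store. $\square$

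## VI. Proof of Uncomputability

For a simple graph $G$ with nonempty edge set $E$, define
$$\beta(G)=\inf\frac1{|E|}\sum_{uv\in E}\sum_{i=1}^3\tau(Q_{u,i}Q_{v,i}).$$
The infimum is over finite-dimensional projectors with $Q_{u,1}+Q_{u,2}+Q_{u,3}=I$ at every vertex. Real and complex projectors give the same value, by identifying $\mathbb C^d$ with $\mathbb R^{2d}$. The noncommutative Max-3-Cut of $G$ is $(1-\beta(G))|E|$. We use the following result.

**Fact** ([13, Theorem 6.4]). *There is a constant $\beta_0>0$ such that it is undecidable whether $\beta(G)=0$ or $\beta(G)>\beta_0$, given that one of the two holds.*

**The placement.** For each vertex or edge $z$ of $G$, create a group of three nodes $(z,1),(z,2),(z,3)$. For each edge $e=uv$ and each $i$, store one file on $(u,i)$, $(v,i)$ and $(e,i)$. Give each group a further nonempty batch, stored on its three nodes, so that every node holds exactly $1+\max_u\deg u$ files. This placement is regular and simple, with $r=3$.

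**If $\beta(G)=0$, then $\gamma=0$.** Choose projectors with every $\tau(Q_{u,i}Q_{v,i})\le\eta$ on edges, and put $P_{(u,i)}=Q_{u,i}$. For $e=uv$, the matrices $A_i=I-Q_{u,i}-Q_{v,i}$ add up to $I$, and
$$\|A_i^2-A_i\|_2=\|Q_{u,i}Q_{v,i}+Q_{v,i}Q_{u,i}\|_2\le2\sqrt\eta .$$
Rounding the eigenvalues of $A_i$ to $0$ or $1$ gives a projector $P_{(e,i)}$ within $4\sqrt\eta$ of it. Thus $\gamma\le12\sqrt\eta$ for every $\eta>0$.

**If $\beta(G)>\beta_0$, then $\gamma$ is bounded below.** Take projectors whose sums are all within $\eta\le1$ of $I$. At a vertex, call them $P_1,P_2,P_3$. By (2), the matrix $A=(I-P_1)P_2(I-P_1)$ is within $O(\sqrt\eta)$ of $P_2$.

Put $Q_1=P_1$, let $Q_2$ be obtained by rounding the eigenvalues of $A$, and put $Q_3=I-Q_1-Q_2$. The matrix $Q_2$ is a nearest projector to $A$ and is orthogonal to $Q_1$. So the $Q_i$ are projectors with sum $I$ and $\|Q_i-P_i\|_2=O(\sqrt\eta)$. Applying (2) to the edge files gives $\beta(G)=O(\sqrt\eta)$. Hence $\gamma$ is at least a positive absolute constant.

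By Theorem 1, the first case gives $L_{\rm out}=1/\mu$. The second gives $L_{\rm out}\ge1/\mu+c'/N$, where $c'>0$ is a rational constant depending only on $D$. Deciding equality, or computing $L_{\rm out}$ to within $c'/(3N)$, would contradict the Fact.

**The symmetric setting.** Take $m$ disjoint copies of a placement on $K_0$ nodes. The union is again regular and simple. Let $L_{\rm out}$ refer to one copy and $L_{\rm sym}$ to the union. We claim that
$$(m-1)L_{\rm out}\le L_{\rm sym}\le mL_{\rm out}. \tag{19}$$

For the upper bound, let every copy serve every reducer separately, with conditional-mean decoding. The errors from different copies are independent and have mean zero, so (1) holds.

For the lower bound, fix a copy and scales for its files. Use these scales for the $(m-1)K_0$ functions reduced outside the copy, and set all other scales to zero. The nodes of the copy then implement an outside scheme of block length $(m-1)K_0n$. They therefore send at least $(m-1)K_0nRL_{\rm out}$ nats. Summing over the copies proves (19).

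Plain combining gives $L_{\rm out}\le K_0$, so $|L_{\rm sym}/m-L_{\rm out}|\le K_0/m$. An algorithm that approximates $L_{\rm sym}$ would thus approximate $L_{\rm out}$. $\blacksquare$

## VII. Conclusion

For a single job with Gaussian values of locally known scales, quantum perfect matchings remove the rounding loss of combining at no cost in precision. For regular simple placements with an outside reducer, their approximable version is also necessary for reaching the cut-set bound. As a result, the optimal load of a given placement is uncomputable.

We have not proved necessity for placements that are not simple, which include those of [1] with $\mu K\ge3$, or for scales known to all nodes. The exact penalty of the three-node placement also remains open.

## Appendix: Proof of Lemma 1

**Monotonicity.** This is the matrix form of Stam's inequality. Write $\psi=\psi_s$, $F=F_s$ and $U=U_s$, and let $\tilde Z\sim\mathcal N(0,aI)$ be independent of everything else. The convolution identity for scores says that $\psi$ and $-\tilde Z/a$ both have conditional mean $\psi_{s+a}$ given $(U+\tilde Z,M)$.

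Hence $\psi-F\tilde Z$ has conditional mean $(I+aF)\psi_{s+a}$, and its covariance is $F+aF^2$. The error covariance of this conditional mean is
$$(I+aF)\big[(C_s+s+a)^{-1}-(C_{s+a}+s+a)^{-1}\big](I+aF). \tag{20}$$
This matrix is positive semidefinite, so $C_{s+a}\succeq C_s$.

**The function $q$.** Let $U=V+Z$ and $U'=V'+Z'$, with independent noises of covariance $sI$ and scores $\psi,\psi'$. Put
$$\xi=\psi+\psi'-\mathbb E[\psi+\psi'\mid U+U',M,M'],\qquad q(s)=\tfrac1n\mathbb E|\xi|^2 .$$
The conditional expectation here is $\sqrt2$ times the score of $(U+U')/\sqrt2$ given $(M,M')$. If $F^+_s$ is the covariance of that score, then $q(s)=\tau(F_s)+\tau(F_s')-2\tau(F_s^+)$. Applying (5) three times gives $\int q\le4\varepsilon$.

**Proof of (7).** Let $\varphi(Z)=\mathbb E[\psi|Z]$ and $\varphi'(Z')=\mathbb E[\psi'|Z']$. Denote their Hermite components of degree $j$ by $\varphi_j$ and $\varphi'_j$, and let $\|\cdot\|$ be the $L^2$ norm under $\mathcal N(0,sI)$. The components of degree zero vanish. Since $\mathbb E\,\psi Z^{\mathsf T}=-sF_s$, we have $\varphi_1(z)=-F_sz$, and likewise $\varphi_1'(z)=-F'_sz$.

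Averaging $\xi$ over $V$ and $V'$ gives
$$\mathbb E[\xi|Z,Z']=\varphi(Z)+\varphi'(Z')-G_0(Z+Z')$$
for some function $G_0$. The projection of $\varphi(Z)+\varphi'(Z')$ onto functions of $Z+Z'$ is $\sum_j2^{-j/2}(\varphi_j+\varphi_j')\big((Z+Z')/\sqrt2\big)$. Therefore
$$\begin{aligned}nq(s)&\ge\sum_{j\ge1}\Big(\|\varphi_j\|^2+\|\varphi'_j\|^2-2^{-j}\|\varphi_j+\varphi'_j\|^2\Big)\\&\ge\tfrac12\|\varphi_1-\varphi'_1\|^2+\tfrac12\sum_{j\ge2}\|\varphi'_j\|^2=\tfrac12\|\varphi'-\varphi_1\|^2 .\end{aligned} \tag{21}$$
Since $\|\varphi_1-\varphi_1'\|^2=ns\|F_s-F_s'\|_2^2$, this proves (7).

**Proof of (6).** Now average $\xi$ over $V'$ only. For some function $G_1$,
$$\mathbb E[\xi|V,Z,Z']=\psi+\varphi'(Z')-G_1(U+Z',M).$$
Rearranging,
$$\psi-F_sZ'-G_1(U+Z',M)=\mathbb E[\xi|V,Z,Z']-(\varphi'-\varphi_1)(Z').$$
By (21), the right side has mean square at most $(1+\sqrt2)^2nq(s)\le6nq(s)$.

The left side is the error of an estimate of $\psi-F_sZ'$ from $(U+Z',M)$. Its mean square is thus at least the trace of (20) with $a=s$. Because $I+sF_s\succeq I$, this proves (6). The argument is symmetric in the two pairs. $\blacksquare$

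## References

[1] S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "Compressed coded distributed computing," *IEEE ISIT*, 2018, arXiv:1805.01993.

[2] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," *OSDI*, 2004.

[3] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, 2018.

[4] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[5] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," *Interspeech*, 2014.

[6] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[7] K. Konstantinidis and A. Ramamoorthy, "CAMR: Coded aggregated MapReduce," arXiv:1901.07418.

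[8] C. Li, M. Xiao, and M. Skoglund, "Biased compression in gradient coding for distributed learning," arXiv:2603.16353.

[9] H. Ou-azzou, I. Kissami, and E. H. Bergou, "Binary cyclic gradient coding: Exact recovery and robustness to compression," arXiv:2610.20087.

[10] A. B. Wagner, "On distributed compression of linear functions," *IEEE Trans. Inf. Theory*, 2011.

[11] N. Zhang, M. Tao, J. Wang, and F. Xu, "Fundamental limits of communication efficiency for model aggregation in distributed learning: A rate-distortion approach," arXiv:2206.13984.

[12] D. Cui, L. Mančinska, S. S. Nezhadi, and D. E. Roberson, "Quantum perfect matchings," arXiv:2502.05136.

[13] S. J. Harris, "Approximate quantum 3-colorings of graphs and the quantum Max 3-Cut problem," arXiv:2412.19405.

[14] E. Culf and K. Mastel, "RE-completeness of entangled constraint satisfaction problems," arXiv:2410.21223.

[15] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

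[16] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[17] R. Eldan and D. Mikulincer, "Stability of the Shannon–Stam inequality via the Föllmer process," *Probab. Theory Related Fields*, 2020.

[18] L. D. Brown, "A proof of the central limit theorem motivated by the Cramér–Rao inequality," in *Statistics and Probability: Essays in Honor of C. R. Rao*, 1982.

[19] O. Johnson and A. Barron, "Fisher information inequalities and the central limit theorem," *Probab. Theory Related Fields*, 2004.

[20] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[21] A. Cabello, J. M. Estebaranz, and G. García-Alcaine, "Bell–Kochen–Specker theorem: A proof with 18 vectors," *Phys. Lett. A*, 1996.
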